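\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Private Convex Selection at the Price of Online Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeman and Manurangsi~\cite{LM}, answering a question of Steinke~\cite{Ste}, showed that Gaussian noise can nearly match the $O(\log N)$ error of the exponential mechanism on $N$ candidates. Can it do better when the losses have structure? We study this for convex Lipschitz losses in an arbitrary norm on $\R^d$, whose sensitivity is bounded through their gradients or through a vector-valued statistic. Suppose the candidate set is convex, has diameter $D$, and has a $\gamma$-net of size $N$. We show that $J=O(\log(2dD/\gamma))$ vector-valued Gaussian queries of total budget $\rho\le1$ achieve error at most twice the \emph{regret} of an associated online linear problem over $O(J^2\log(JN)/\rho)$ rounds, plus $O(J\gamma)$. When the regret over $T$ rounds is $O(\sqrt T)$, this replaces $\log N$ by $\sqrt{\log N}$, up to factors of $J$. As a consequence, the $\sqrt{\log|\cX|}$ sample complexity of private multiplicative weights extends, up to polylogarithmic factors in $d$ and the accuracy, from $\ell_\infty$ to every norm with $\tilde O(\sqrt T)$ regret, including the operator norm. The square root is optimal.
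\end{abstract}

\section{Introduction}

In the \emph{Selection} problem, each candidate $y$ has a loss $\ell(X,y)$ that depends on a private input $X$, and we want a candidate of nearly minimum loss subject to differential privacy (DP)~\cite{DMNS}. The \emph{error} of an output $y_{\out}$ is $\ell(X,y_{\out})-\min_y\ell(X,y)$. For $N$ candidates and sensitivity-1 losses, the exponential mechanism~\cite{MT} has error $O(\log N/\sqrt\rho)$ under $\rho$-zero-concentrated DP (zCDP)~\cite{BS}. Steinke~\cite{Ste} asked whether Gaussian noise on adaptively chosen queries can do as well. Leeman and Manurangsi~\cite{LM} showed that it can, up to a factor of $(\log\log N)^{O(1)}$.

There is reason to hope for more. Packing arguments for zCDP only force an error of order $\sqrt{\log N/\rho}$~\cite{BS}, and Gaussian noise nearly attains this when the best candidate is separated from the rest by a gap of that order~\cite[Lemma 8]{LM}. However, the exponential mechanism is very often run on a net of a convex set, where there is no gap. That is the setting of this paper.

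\begin{definition}[Convex Selection]\label{def:convex}
An instance consists of a norm $\|\cdot\|$ on $\R^d$, a non-empty compact convex set $\cY\subset\R^d$, and losses $\ell(X,\cdot):\cY\to\R$ that are convex and 1-Lipschitz in $\|\cdot\|$. The sensitivity is described by a public compact convex set $V=-V\subset\R^d$, in one of two ways.
\begin{itemize}
\item \emph{Gradient type.} For all neighboring $X,X'$ and all $y,y'\in\cY$, the function $\delta=\ell(X,\cdot)-\ell(X',\cdot)$ satisfies $|\delta(y)-\delta(y')|\le2\max_{v\in V}\ip{v}{y-y'}$. In this case let $h(z)=\max_{y\in\cY}\ip zy$.
\item \emph{Distance type.} The loss is $\ell(X,y)=\|f(X)-y\|$, where $f(X)-f(X')\in2V$ for all neighboring $X,X'$. In this case let $h(z)=\|z\|$.
\end{itemize}
\end{definition}

The first type includes empirical risk minimization, and the second includes mean estimation and query release. The Lipschitz constant only fixes the scale of the norm. The following quantity will determine our error.

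\begin{definition}[Regret]\label{def:regret}
The regret of an instance over $T$ rounds is
\[
\Reg(T):=\sup\ \E\, h\Big(\sum_{t=1}^T\varepsilon_tv_t\Big).
\]
Here the $\varepsilon_t$ are independent uniform signs, and the supremum is over all choices of $v_t\in V$ as functions of $\varepsilon_1,\dots,\varepsilon_{t-1}$.
\end{definition}

This is the sequential Rademacher complexity. It is within a factor of two of the minimax regret of online linear optimization against loss vectors in $V$~\cite{RST}. The learner plays in $\cY$ for the gradient type, and in the dual unit ball for the distance type. Up to a shift that does not depend on $y$, the losses have sensitivity $O(\Reg(1))$. So the exponential mechanism on a $\gamma$-net of size $N$ has error
\begin{equation}\label{eq:em}
O\big(\Reg(1)\cdot\log N/\sqrt\rho\big)+\gamma.
\end{equation}

We work in the vector-valued version of the model of~\cite{Ste,LM}.

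\begin{definition}[Vector Gaussian Mechanism with Budget]\label{def:model}
In round $j$, the algorithm adaptively chooses a budget $\rho_j$ and a vector-valued query $q_j$ of $\ell_2$-sensitivity at most $\Delta_j$. It observes $q_j(X)+\mathcal N\big(0,\frac{\Delta_j^2}{2\rho_j}I\big)$ and has no other access to $X$. The budgets must sum to at most $\rho$.
\end{definition}

Every such algorithm is $\rho$-zCDP~\cite{BS}. Square-root improvements over \eqref{eq:em} are known in particular geometries. For Euclidean sensitivity they follow from the projection mechanism and from Gaussian width bounds~\cite{NTZ,TTZ,BBNS}. For query release in $\ell_\infty$ they follow from private multiplicative weights~\cite{HR}. In general norms, the generalized Gaussian mechanism~\cite{BGN} and the regularized exponential mechanism~\cite{GLLST} have error proportional to $\sqrt d$. These last bounds do not benefit from a small net, and $d$ can be far larger than $\log^2N$. Online learnability is also known to imply private learnability~\cite{BLM}, now with a nearly linear sample bound~\cite{MY}. Those results concern binary labels and approximate DP.

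\subsection{Our Contribution}

We show that, in every norm, privacy costs no more than the regret over roughly $\log N$ rounds.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Let $\rho\le1$. Consider an instance of Convex Selection in which $\cY$ has diameter $D$ and a $\gamma$-net of size $N\ge2$, where $\gamma\le D$. Let $J=\lceil\log(2\sqrt dD/\gamma)\rceil$. There is an algorithm that makes $J$ vector Gaussian queries of total budget $\rho$ and, with probability $0.99$, has error at most
\[
2\,\Reg\big(O(J^2\log(JN)/\rho)\big)+5J\gamma .
\]
If $\Reg(T)\le\sqrt{\Theta T}$ for all $T$, this is $O\big(J\sqrt{\Theta\log(JN)/\rho}+J\gamma\big)$.
\end{theorem}

There is always a net with $\log N\le d\log(3D/\gamma)$. So the theorem recovers the $\sqrt{\Theta d}$ rate of~\cite{GLLST} for empirical risk up to logarithmic factors, and it replaces the dimension by the metric entropy. We derive three consequences in Section~\ref{sec:apps}. In the second and third, $\alpha$ is the target error per record and $L=\log(2d/\alpha)$.

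\begin{itemize}
\item \emph{Selection without a gap} (Corollary~\ref{cor:nearest}). Suppose that a vector-valued query is promised to lie within distance $r$ of one of $N$ arbitrary candidates, and that $\Reg(T)\le\sqrt{\Theta T}$. We can find a candidate within distance $r+\sqrt{\Theta\log N/\rho}$ of it, up to a factor polylogarithmic in $d$, $\log N$ and $1/\rho$. Neither convexity of the candidate set nor separation is needed.

\item \emph{Query release in any norm} (Corollary~\ref{cor:release}). Suppose that records come from a finite universe $\cX$ in the unit ball, and that $\Reg(T)\le\sqrt{\Theta T}$. Their mean can be released from
\[
n=O\Big(\frac{\Theta L^2\sqrt{\log|\cX|}}{\alpha^2\sqrt\rho}\Big)
\]
records. For $k\times k$ matrices in operator norm we have $\Theta=O(\log 2k)$. At constant $\alpha$ and $\rho$ this gives $n=\sqrt{\log|\cX|}\cdot\mathrm{polylog}(k)$, which is optimal up to $\mathrm{polylog}(k)$ whenever $|\cX|\le 2^{k^2}$. The best earlier bound we know is $\tilde O(\min\{k,\log|\cX|\})$, from entrywise noise or from~\cite{BLR}.

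\item \emph{Finite Selection with linear losses} (Corollary~\ref{cor:erm}). Fix $2\le p<\infty$. Let the records lie in the unit ball of $\ell_p$ or Schatten-$p$, let the $N$ candidates be arbitrary points of the dual ball, and let the loss be the sum of inner products. Then $\sqrt{\log N/\rho}\cdot\mathrm{poly}(L/\alpha)$ records suffice. The same holds for convex Lipschitz losses over the convex hull of the candidates.
\end{itemize}

In outline, the algorithm keeps a public region that contains a good candidate. The region is the sum of a large Euclidean ball and a small ball of the given norm. In each round we query only the Euclidean component of a regularized minimizer. Low regret provides a regularizer that makes this component stable in $\ell_2$, however far the norm is from Euclidean. The net lets us remove most of the noise from the answer. The Euclidean ball then halves, while the other ball grows additively. By John's theorem, logarithmically many rounds suffice.

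Several ingredients are borrowed. Building a regularizer from a martingale bound goes back to Pisier~\cite{Pis75} and is standard in online learning~\cite{SST,RSS}. Shrinking Euclidean balls are used in private estimation and optimization~\cite{BDKU,FKT}. Our denoising step is a perceptron-style iteration, similar to iterative constructions for query release~\cite{GRU}. The idea of paying $\log d$ rather than $\sqrt d$ to pass between a norm and its John ellipsoid was suggested by Naor's average John theorem~\cite{Naor} and its use in hashing~\cite{ANNRW}.

\subsection{Discussion and Open Questions}

The statement one would like is that \emph{every} Selection problem with $N$ candidates has error about equal to its regret over $\log N/\rho$ rounds. We fall short of this in two ways. First, our bounds contain factors of $\log d$. They give no improvement over the exponential mechanism when $d$ is as large as $N$. Second, for linear losses we need a small net of the convex hull of the candidates. Such a net need not exist in $\ell_1$, so Corollary~\ref{cor:erm} excludes $p=\infty$. We do not know whether either restriction is necessary. Some assumption on the regret is necessary (Proposition~\ref{prop:regret}).

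Our queries are vector-valued, whereas those of~\cite{Ste,LM} are scalar. It would be interesting to know which of our bounds scalar queries can achieve. Finally, our algorithm enumerates the net, as the exponential mechanism does, and we make no claim about running time.

\section{Preliminaries}

We write $\log$ for the base-2 logarithm and $\ln$ for the natural logarithm. The Euclidean norm is $|\cdot|$, and $\dist$ is Euclidean distance. The unit ball of $\|\cdot\|$ is $B$. The main theorem holds for any neighboring relation. When a dataset consists of $n$ records, neighbors differ by replacing one record.

By John's theorem~\cite{John}, after a linear change of coordinates we may assume that
\begin{equation}\label{eq:john}
\|z\|\le|z|\le\sqrt d\,\|z\|\qquad\text{for all }z\in\R^d.
\end{equation}
We transform $V$ along with the instance, by the inverse transpose for the gradient type. This leaves the regret unchanged.

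\subsection{Known Tools}

We use Steinke's binary tree algorithm once, to obtain a crude starting point. The algorithm of~\cite{LM} would serve equally well.

\begin{lemma}[\cite{Ste}]\label{lem:tree}
For $N\ge2$ candidates with sensitivity-1 losses, scalar Gaussian queries of total budget $\rho$ solve Selection with expected error $O(\log^{3/2}N/\sqrt\rho)$.
\end{lemma}

Our examples use the following inequalities.

\begin{lemma}[see \cite{BCL}]\label{lem:bcl}
For the $\ell_p$ and Schatten-$p$ norms, and for all $a,b$,
\begin{align*}
\tfrac12\big(\|a+b\|_p^2+\|a-b\|_p^2\big)&\le\|a\|_p^2+(p-1)\|b\|_p^2 &&\text{if }2\le p<\infty,\\
\tfrac12\big(\|a+b\|_p^p+\|a-b\|_p^p\big)&\le\|a\|_p^p+\|b\|_p^p &&\text{if }1\le p\le2.
\end{align*}
\end{lemma}

Suppose that each $v_t$ has norm at most one and depends only on the earlier signs. By induction on $T$, the expectation $\E\|\sum_{t\le T}\varepsilon_tv_t\|_p$ is at most $\sqrt{(p-1)T}$ for $p\ge2$, and at most $T^{1/p}$ for $p\le2$. For $k\times k$ matrices and $p=\log(4k)$ we have $\|v\|_{\mathrm{op}}\le\|v\|_p\le2\|v\|_{\mathrm{op}}$. So in operator norm the corresponding bound is $\sqrt{\Theta T}$ with $\Theta=4\log(2k)$.

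\section{An Algorithm for Convex Selection}

We now state the main result in full. The net only has to cover the near-minimizers for the actual input.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix an instance of Convex Selection of either type. Let $\rho,\gamma>0$ and $\beta\in(0,1)$. Let $D>0$ be an upper bound on the diameter of $\cY$ in $\|\cdot\|$, and let $\cS\subset\R^d$ be a public set of at most $N$ points, where $N\ge2$. Choose an integer $J\ge\max\{1,\log(2\sqrt dD/\gamma)\}$, set
\[
T=\Big\lceil\frac{256J^2}{\rho}\ln\frac{4JN^{12}}{\beta}\Big\rceil,
\]
and let $R>0$ be any upper bound on $\Reg(T)$. Then Algorithm~\ref{alg:main} makes at most $J$ queries of total budget at most $\rho$ in the model of Definition~\ref{def:model}.

Suppose also that, for the input $X$, every $y\in\cY$ of error at most $2R$ lies within $\|\cdot\|$-distance $\gamma$ of $\cS$. Then with probability at least $1-\beta$ the output has error at most $2R+5J\gamma$.
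\end{theorem}

We first develop the two components of the algorithm, and then combine them.

\subsection{Low Regret Gives Stable Minimizers}

The first step modifies the loss slightly. After the modification, given one candidate for $X$ and one for a neighbor $X'$, their midpoint serves the two inputs almost as well in total.

\begin{lemma}[Regularized Loss]\label{lem:reg}
Let $T\ge1$ be an integer and let $R\ge\Reg(T)$. There is a function $F(X,y)$, convex and lower semicontinuous in $y\in\cY$, with $\ell\le F\le\ell+R$ and the following property. For all neighboring $X,X'$ and all $y,y'\in\cY$ with midpoint $m=(y+y')/2$,
\begin{equation}\label{eq:mid}
F(X,m)+F(X',m)\le F(X,y)+F(X',y')+\frac{2R}{T}.
\end{equation}
\end{lemma}

\begin{proof}
Let $H_t(z)=\sup\E\,h\big(z+\sum_{s\le t}\varepsilon_sv_s\big)$, with the supremum as in Definition~\ref{def:regret}. Each $H_t$ is convex, and $H_0=h$. Since $0\in V$ and $h$ is subadditive, we have $h\le H_t\le h+R$ for $0\le t\le T$. Choosing the first vector to be $v\in V$ shows that $\frac12\big(H_t(z+v)+H_t(z-v)\big)\le H_{t+1}(z)$.

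Define $\Psi=\frac1T\sum_{t=0}^{T-1}H_t$. This function is convex and satisfies $h\le\Psi\le h+R$. For every $v\in V$,
\begin{equation}\label{eq:smooth}
\Psi(z+v)+\Psi(z-v)\le2\Psi(z)+\frac2T\big(H_T(z)-H_0(z)\big)\le2\Psi(z)+\frac{2R}T .
\end{equation}
We consider the two types separately.
\begin{itemize}
\item Distance type. Set $F(X,y)=\Psi(f(X)-y)$, so that $\ell\le F\le\ell+R$. Let $\bar f=(f(X)+f(X'))/2$. We apply \eqref{eq:smooth} with $v=(f(X)-f(X'))/2$, and then convexity:
\[
F(X,m)+F(X',m)\le2\Psi(\bar f-m)+\frac{2R}T\le\Psi(f(X)-y)+\Psi(f(X')-y')+\frac{2R}T.
\]

\item Gradient type. Set $F(X,y)=\ell(X,y)+\psi(y)$, where
\[
\psi(y)=R+\sup_z\big(\ip zy-\Psi(z)\big).
\]
The function $\psi$ is convex and lower semicontinuous. For $y\in\cY$ we have $\ip zy\le h(z)\le\Psi(z)$, so $\psi(y)\le R$. Taking $z=0$ gives $\psi(y)\ge0$. For every $z$ and every $v\in V$, inequality \eqref{eq:smooth} gives
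\begin{align*}
\psi(y)+\psi(y')&\ge2R+\ip{z+v}{y}+\ip{z-v}{y'}-\Psi(z+v)-\Psi(z-v)\\
&\ge2\big(R+\ip zm-\Psi(z)\big)+\ip v{y-y'}-\frac{2R}T .
\end{align*}
Write $M=\max_{v\in V}\ip v{y-y'}$. Taking the supremum over $z$ and $v$ yields
\[
2\psi(m)\le\psi(y)+\psi(y')-M+\frac{2R}T.
\]
Next, convexity of the losses gives
\begin{align*}
\ell(X,m)+\ell(X',m)&\le\tfrac12\big(\ell(X,y)+\ell(X,y')+\ell(X',y)+\ell(X',y')\big)\\
&=\ell(X,y)+\ell(X',y')+\tfrac12\big(\delta(y')-\delta(y)\big)\\
&\le\ell(X,y)+\ell(X',y')+M.
\end{align*}
Adding the last two inequalities proves \eqref{eq:mid}.\qedhere
\end{itemize}
\end{proof}

Inequality \eqref{eq:mid} refers to no Euclidean structure. It can therefore be used to stabilize any Euclidean quantity that is tied to $y$ by convex constraints.

\begin{lemma}[Stability]\label{lem:stable}
Let $\cD\subset\cY\times\R^d$ be a non-empty compact convex set that does not depend on $X$, and let $\lambda>0$. Let $(y(X),e(X))$ minimize $F(X,y)+\lambda|e|^2$ over $\cD$. Then $e(\cdot)$ has $\ell_2$-sensitivity at most $2\sqrt{R/(\lambda T)}$.
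\end{lemma}

\begin{proof}
Let $(y,e)$ and $(y',e')$ be the minimizers for neighbors $X$ and $X'$. Their midpoint $(m,\bar e)$ lies in $\cD$, so
\[
F(X,y)+\lambda|e|^2+F(X',y')+\lambda|e'|^2\le F(X,m)+F(X',m)+2\lambda|\bar e|^2.
\]
We have $|e|^2+|e'|^2-2|\bar e|^2=\frac12|e-e'|^2$. Hence \eqref{eq:mid} gives $\frac\lambda2|e-e'|^2\le2R/T$.
\end{proof}

\subsection{Denoising Toward a Family of Convex Sets}

The Gaussian noise on a query has length about $\sigma\sqrt d$, which is too large for the answer to be used directly. However, we will know that the true answer lies in one of $N$ public convex sets, and we only need a point close to that set. For this purpose the noise behaves as if its length were $O(\sigma\sqrt{\log N})$, however large the sets are.

For a non-empty closed convex set $A$ and a point $p\notin A$, let $w(p,A)$ be the unit vector pointing from $p$ to its Euclidean projection onto $A$. By convexity,
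\begin{equation}\label{eq:proj}
\ip{a-p}{w(p,A)}\ge\dist(p,A)\qquad\text{for all }a\in A.
\end{equation}

\begin{algorithm}[h]
\caption{$\textsc{Denoise}\big(z,c,\tau,(A_s)_{s\in\cS}\big)$}\label{alg:denoise}
\begin{algorithmic}[1]
\State $p\gets c$
\For{$i=1,\dots,12$}
\If{some $s\in\cS$ has $\dist(p,A_s)>\tau/2$ and $\ip{z-p}{w(p,A_s)}\ge3\tau/8$}
\State $p\gets p+\frac\tau4\,w(p,A_s)$ for the first such $s$
\EndIf
\EndFor
\State \Return $p$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Denoising]\label{lem:denoise}
Fix at most $N$ non-empty closed convex sets $A_s$, where $N\ge2$. Fix points $c,u$ with $|u-c|\le\tau$, and let $z\sim\mathcal N(u,\sigma^2I)$. With probability at least $1-4N^{12}e^{-\tau^2/(128\sigma^2)}$, the output $p$ of Algorithm~\ref{alg:denoise} satisfies $\dist(p,A_s)\le\tau/2$ for every $s$ such that $u\in A_s$.
\end{lemma}

\begin{proof}
Consider every point $p$ that can be reached from $c$ by at most 11 moves, with arbitrary choices of $s$. Let $W$ be the set of all directions $w(p,A_s)$ at these points. The set $W$ does not depend on $z$, and $|W|\le N+\dots+N^{12}\le2N^{12}$. By the Gaussian tail bound and a union bound, with the stated probability we have $|\ip{z-u}w|\le\tau/8$ for all $w\in W$. Assume that this holds.

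If the algorithm moves from $p$ in direction $w$, then $\ip{u-p}w\ge\tau/4$. Therefore
\[
\Big|u-p-\frac\tau4w\Big|^2=|u-p|^2-\frac\tau2\ip{u-p}w+\frac{\tau^2}{16}\le|u-p|^2-\frac{\tau^2}{16}.
\]
If all 12 iterations make a move, the output satisfies $|u-p|^2\le\tau^2/4$, and the claim follows.

Otherwise, the output $p$ was reached in at most 11 moves and no $s$ passes the test at $p$. Suppose that $u\in A_s$ and $\dist(p,A_s)>\tau/2$. Then \eqref{eq:proj} gives $\ip{z-p}{w(p,A_s)}>\tau/2-\tau/8$. So $s$ passes the test, which is a contradiction.
\end{proof}

\subsection{The Algorithm and Its Guarantee}

Before round $j$, the algorithm knows that a good candidate lies in
\[
c_j+\{e:|e|\le\tau_j\}+2j\gamma B .
\]
It minimizes $F$ over this region with a small penalty on $|e|^2$, and it queries the optimal $e$. By Lemma~\ref{lem:stable}, the sensitivity of this query is about $\tau_j/\sqrt T$. By Lemma~\ref{lem:denoise}, we can halve $\tau_j$ as long as the noise has standard deviation about $\tau_j/\sqrt{\log N}$. Both quantities are proportional to $\tau_j$. So the same horizon $T\approx\log N/\rho$ works at every scale, and the factor $\sqrt d$ in \eqref{eq:john} affects only the number of rounds. Passing to a net point and back costs $2\gamma$ per round.

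\begin{algorithm}[h]
\caption{$\textsc{ConvexSelect}$}\label{alg:main}
\begin{algorithmic}[1]
\Require An instance satisfying \eqref{eq:john}, the parameters of Theorem~\ref{thm:main}, and $F$ from Lemma~\ref{lem:reg}
\Ensure A candidate $y_{\out}\in\cY$
\State $c_0\gets$ any fixed point of $\cY$
\For{$j=0,\dots,J-1$}
\State $\tau_j\gets\sqrt dD/2^j$ and $\lambda_j\gets R/(J\tau_j^2)$
\State $\cD_j\gets\{(y,e)\in\cY\times\R^d:\ |e|\le\tau_j,\ \|y-c_j-e\|\le2j\gamma\}$
\If{$\cD_j=\emptyset$} \Return $c_0$
\EndIf
\State Let $(y_j(X),e_j(X))$ minimize $F(X,y)+\lambda_j|e|^2$ over $\cD_j$
\State Query $c_j+e_j(X)$ with sensitivity $2\tau_j\sqrt{J/T}$ and budget $\rho/J$; call the answer $z_j$
\State $A_s\gets s+(2j+1)\gamma B$ for each $s\in\cS$
\State $c_{j+1}\gets\textsc{Denoise}\big(z_j,c_j,\tau_j,(A_s)_{s\in\cS}\big)$
\EndFor
\State \Return a point of $\cY$ closest to $c_J$ in $\|\cdot\|$
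\end{algorithmic}
\end{algorithm}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Validity of the Queries.}
The set $\cD_j$ is compact and convex, and it is determined by the earlier answers. Whatever those answers are, Lemma~\ref{lem:stable} bounds the sensitivity of $e_j$ by $2\sqrt{R/(\lambda_jT)}=2\tau_j\sqrt{J/T}$. So the algorithm is valid in the model for all inputs, with no assumption on $\cS$. The noise in round $j$ has variance
\[
\sigma_j^2=\frac{4\tau_j^2J/T}{2\rho/J}=\frac{2J^2\tau_j^2}{\rho T}.
\]

\paragraph{Good Events.}
Say that round $j$ \emph{succeeds} if the conclusion of Lemma~\ref{lem:denoise} holds for $u=c_j+e_j(X)$. Conditioned on the earlier answers, the points $c_j,u$ and the sets $A_s$ are fixed, and $|u-c_j|\le\tau_j$. Our choice of $T$ gives
\[
\frac{\tau_j^2}{128\sigma_j^2}=\frac{\rho T}{256J^2}\ge\ln\frac{4JN^{12}}\beta .
\]
So each round fails with probability at most $\beta/J$. With probability at least $1-\beta$, every executed round succeeds. We assume this from now on.

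Let $F^*=\min_{y\in\cY}F(X,y)$ and $\tau_J=\sqrt dD/2^J$, and define $\cD_J$ by the same formula as the other $\cD_j$. Since $\ell\le F\le\ell+R$,
\begin{equation}\label{eq:near}
\text{every $y\in\cY$ with $F(X,y)\le F^*+R$ has error at most $2R$.}
\end{equation}
We prove the following by induction on $j=0,\dots,J$:
\begin{equation}\label{eq:inv}
\text{there is a pair $(y,e)\in\cD_j$ with $F(X,y)\le F^*+jR/J$.}
\end{equation}
In particular, the algorithm does not stop early.

\paragraph{Base Case.}
Let $y$ minimize $F(X,\cdot)$, and let $e=y-c_0$. By \eqref{eq:john} we have $|e|\le\sqrt dD=\tau_0$. Hence $(y,e)\in\cD_0$.

\paragraph{Inductive Step.}
Assume \eqref{eq:inv} for some $j<J$. Write $y=y_j(X)$ and $u=c_j+e_j(X)$. Comparing the minimizer with the pair from \eqref{eq:inv} gives
\[
F(X,y)\le F^*+\frac{jR}J+\lambda_j\tau_j^2=F^*+\frac{(j+1)R}J .
\]
By \eqref{eq:near} and the hypothesis on $\cS$, some $s\in\cS$ has $\|y-s\|\le\gamma$. We also have $\|y-u\|\le2j\gamma$, so $u\in A_s$. Since round $j$ succeeds, there is a point $a\in A_s$ with $|a-c_{j+1}|\le\tau_j/2=\tau_{j+1}$. Set $e=a-c_{j+1}$. Then
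\[
\|y-c_{j+1}-e\|=\|y-a\|\le\|y-s\|+\|s-a\|\le2(j+1)\gamma .
\]
Thus $(y,e)\in\cD_{j+1}$, which proves \eqref{eq:inv} for $j+1$.

\paragraph{Putting Things Together.}
Let $(y,e)$ be the pair given by \eqref{eq:inv} for $j=J$. By \eqref{eq:near}, the candidate $y$ has error at most $2R$. Our choice of $J$ and \eqref{eq:john} give $\|e\|\le\tau_J\le\gamma/2$, so $\|y-c_J\|\le(2J+\frac12)\gamma$. The output is at least as close to $c_J$ as $y$ is. Hence $\|y_{\out}-y\|\le(4J+1)\gamma\le5J\gamma$. The loss is 1-Lipschitz, so $y_{\out}$ has error at most $2R+5J\gamma$. \qed

\subsection{From Nets to Applications}\label{sec:apps}

Throughout this subsection $\rho\in(0,1]$, and all algorithms are in the model of Definition~\ref{def:model} with budget $\rho$. The constants in $O(\cdot)$ are absolute. We begin with arbitrary finite candidate sets.

\begin{corollary}[Selection without a Gap]\label{cor:nearest}
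Let $\cY_0$ be any set of $N\ge2$ points in $(\R^d,\|\cdot\|)$. Let $f$ and $V$ be as in the distance type, normalized so that $\max_{v\in V}\|v\|=1$. For every $r\ge0$ and $\beta\in(0,\frac12]$ there is an algorithm with the following guarantee. If $f(X)$ is within distance $r$ of $\cY_0$, then with probability at least $1-\beta$ the algorithm outputs $\hat y\in\cY_0$ with
\[
\|f(X)-\hat y\|=O\big(J\cdot(r+\Reg(T))\big).
\]
Here $J=O\big(\log\frac{d\log N}{\beta\rho}\big)$ and $T=O\big(\frac{J^2}\rho\log\frac{JN}\beta\big)$.
\end{corollary}

\begin{proof}
Let $y^*\in\cY_0$ be within distance $r$ of $f(X)$. The losses $\|f(X)-y\|$ have sensitivity 2. Apply Lemma~\ref{lem:tree} with budget $\rho/2$. By Markov's inequality, with probability at least $1-\beta/2$ we obtain $y_1\in\cY_0$ with $\|f(X)-y_1\|\le r+b$, where $b=O\big(\log^{3/2}N/(\beta\sqrt\rho)\big)$ is public.

Let $\cS$ be the set of candidates within distance $2r+b$ of $y_1$. On the above event, $\cS$ contains $y^*$. Apply Theorem~\ref{thm:main} with budget $\rho/2$, failure probability $\beta/2$, and
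\[
\cY=\conv\cS,\quad D=4r+2b,\quad J=\big\lceil\log\big(2\sqrt d\,(2+b)\big)\big\rceil,\quad R=\Reg(T),\quad\gamma=2r+2R.
\]
Since $R\ge\Reg(1)=1$, we have $D/\gamma\le2+b$, so this $J$ is admissible. A point of $\cY$ with error at most $2R$ is within $r+2R$ of $f(X)$, and hence within $\gamma$ of $y^*$. The theorem therefore gives $\|f(X)-y_{\out}\|\le r+2R+5J\gamma$. We output the candidate $\hat y$ closest to $y_{\out}$. Comparing it with $y^*$ shows that $\|f(X)-\hat y\|\le2\|f(X)-y_{\out}\|+r$.
\end{proof}

In the next two results the dataset has $n$ records, $\|\cdot\|_0$ is a norm on $\R^d$, $\alpha\in(0,1)$, and $L=\log(2d/\alpha)$.

\begin{corollary}[Query Release in Any Norm]\label{cor:release}
Let $\cX$ be a finite subset of the unit ball of $\|\cdot\|_0$, with $|\cX|\ge2$. Let $V=\conv(\cX\cup-\cX)$ and $h=\|\cdot\|_0$. Suppose that $\Reg(T)\le\sqrt{\Theta T}$ for all $T$, where $\Theta\ge1$. Then the mean of $n$ records from $\cX$ can be released with expected $\|\cdot\|_0$-error at most $\alpha$ whenever $n\ge n_0$, where
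\[
n_0=O\Big(\frac{\Theta L^2}{\alpha^2}\sqrt{\frac{\log|\cX|}\rho}\Big).
\]
\end{corollary}

\begin{corollary}[Optimization over a Convex Hull]\label{cor:erm}
Let $\cY_0$ be a set of $N\ge2$ points in the unit ball of $\|\cdot\|_0$. Let $\cY=\conv\cY_0$, and let $V$ be the dual unit ball. Let $\ell(X,\cdot)$ be a sum of $n$ functions on $\cY$, one per record, each convex and 1-Lipschitz in $\|\cdot\|_0$. Suppose that, for some $\Theta,A\ge1$ and $p\ge2$,
\begin{itemize}
\item $\Reg(T)\le\sqrt{\Theta T}$ for all $T$, and
\item $\E\|\sum_{t\le m}\varepsilon_ty_t\|_0\le Am^{1-1/p}$ for all $m$ and all $y_1,\dots,y_m\in\cY_0$.
\end{itemize}
Then expected error $\alpha n$ is achievable whenever $n\ge n_0$, where
\[
n_0=O\Big(\frac{\sqrt\Theta\,L}\alpha\Big(\frac{512AL}\alpha\Big)^{p/2}\sqrt{\frac{\log N}\rho}\Big).
\]
If the losses are linear, the output can be taken in $\cY_0$.
\end{corollary}

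When $\|\cdot\|_0$ is the dual of the $\ell_p$ or Schatten-$p$ norm, Lemma~\ref{lem:bcl} gives both hypotheses for every $\cY_0$, with $\Theta=p-1$ and $A=1$.

\begin{proof}[Proof of Corollaries~\ref{cor:release} and~\ref{cor:erm}]
Let $\eta=\alpha/(256L)$. For Corollary~\ref{cor:release}, let $P=\cX$ and $m=\lceil4\Theta/\eta^2\rceil$. For Corollary~\ref{cor:erm}, let $P=\cY_0$ and $m=\lceil(2A/\eta)^p\rceil$. In both cases $\E\|\sum_{t\le m}\varepsilon_ta_t\|_0\le\eta m/2$ for all $a_1,\dots,a_m\in P$.

We build a net by Maurey's sampling argument~\cite{Pis81}. Given $\mu\in\conv P$, draw $a_1,\dots,a_m\in P$ independently with mean $\mu$. Symmetrization gives
\[
\E\Big\|\frac1m\sum_ta_t-\mu\Big\|_0\le\frac2m\,\E\Big\|\sum_t\varepsilon_ta_t\Big\|_0\le\eta.
\]
So the averages of $m$ points of $P$ form an $\eta$-net of $\conv P$, of size at most $|P|^m$.

For Corollary~\ref{cor:release}, use the distance type with $f(X)=\sum_ix_i$, $\cY=n\conv\cX$ and $\|\cdot\|=\|\cdot\|_0$. The minimum loss is zero, and we divide the output by $n$. For Corollary~\ref{cor:erm}, use the gradient type with $\|\cdot\|=n\|\cdot\|_0$. In both cases we may take $D=2n$, and $\cY$ has a $\gamma$-net of size at most $|P|^m$ with $\gamma=\eta n$. We have
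\[
\log(2\sqrt dD/\gamma)=10+\log(\sqrt d/\alpha)+\log L\le12L,
\]
so we may take $J=\lceil12L\rceil\le13L$. Let $\beta=\alpha/20$. Since $m\ge L/\alpha$, we get $T=O(L^2m\log|P|/\rho)$.

The error never exceeds $D$. So Theorem~\ref{thm:main} bounds the expected error by
\[
2\sqrt{\Theta T}+5J\gamma+\beta D\le2\sqrt{\Theta T}+0.4\,\alpha n .
\]
This is at most $\alpha n$ once $n\ge4\sqrt{\Theta T}/\alpha$. Substituting the two values of $m$ gives the stated bounds.

Finally, for linear losses, write $y_{\out}$ as a convex combination of points of $\cY_0$ and sample one of them accordingly. This is post-processing, and it preserves the expected loss.
\end{proof}

\appendix

\section{On the Tightness of the Bounds}

The lower bounds below use standard arguments and hold for all zCDP algorithms. The first is the packing argument of~\cite{BS}. It shows that the square roots in Corollaries~\ref{cor:release} and~\ref{cor:erm} cannot be improved.

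\begin{proposition}
Let $N\ge16$. For each of the following tasks, every $\rho$-zCDP algorithm needs $n\ge\frac12\sqrt{\ln N/\rho}$ records.
\begin{itemize}
\item Releasing the mean with expected error $1/10$, in any given norm on $\R^d$ with $2^d\ge N$, for a suitable universe of $N$ points in the unit ball.
\item Selecting a candidate with expected error $n/10$ under linear losses, with records in the unit ball of $\ell_p^d$ and $d\ge16\ln N$, for a suitable set of $N$ candidates in the dual ball.
\end{itemize}
\end{proposition}

\begin{proof}
By group privacy for zCDP~\cite{BS}, the output distributions on any two datasets of size $n$ have KL divergence at most $\rho n^2$. Suppose that the output identifies each of $N$ datasets with probability at least $1/2$. Then Fano's inequality gives $\rho n^2\ge\frac12\ln N-\ln2\ge\frac14\ln N$. In both tasks we use datasets that consist of $n$ copies of a single record.

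For the first task, a volume argument gives $N$ points of the unit ball at pairwise distance at least $1/2$. By Markov's inequality, the error is less than $1/4$ with probability at least $0.6$. In that event the output identifies the dataset.

For the second task, Hoeffding's inequality gives $N$ vectors $s\in\{\pm1\}^d$ with pairwise inner products at most $d/2$. Use the candidates $s/d^{1-1/p}$ and the records $-s/d^{1/p}$. Every wrong candidate has error at least $n/2$, so the right one is output with probability at least $0.8$.
\end{proof}

The second bound shows that the square-root rate fails when the regret grows faster than $\sqrt T$.

\begin{proposition}\label{prop:regret}
Let $1\le q\le2$, $d\ge2$ and $\rho=1/2$. Let the input be $X\in\{\pm1\}^d$, where neighbors differ in one coordinate. Let $\cY=[-1,1]^d$ and $\ell(X,y)=\|X-y\|_q$. Theorem~\ref{thm:main} gives expected error $O(d^{1/q}\log^3d)$. Every $\rho$-zCDP algorithm has expected error at least $d^{1/q}/2$ on some input.
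\end{proposition}

\begin{proof}
Take $V$ to be the $\ell_1$ ball, so that $\Reg(T)\le T^{1/q}$ by Lemma~\ref{lem:bcl}. A grid gives a net with $\gamma=1$ and $\log N=O(d\log d)$. With $D=2d$ and $\beta=1/d$, we have $J=O(\log d)$ and $T=O(d\log^3d)$. This proves the upper bound.

For the lower bound, let $X$ be uniformly random. By Pinsker's inequality, the outputs on neighboring inputs are within total variation distance $1/2$. Since $|t-1|+|t+1|\ge2$ for all real $t$, each coordinate has expected absolute error at least $1/2$. Hence
\[
\E\|X-y_{\out}\|_q\ge d^{1/q-1}\,\E\|X-y_{\out}\|_1\ge d^{1/q}/2. \qedhere
\]
\end{proof}

\end{document}
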